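# The Long-Run Play of Responsive Learning Automata Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Friedman and Shenker asked which outcomes of a game their responsive learning automata play in the long run, and offered outer bounds on this set. We show that no exact answer is computable. Say that play converges to a profile if, from every initial state, its long-run frequency tends to one as the step sizes vanish. We prove two results, each for games with fixed finite strategy sets and rational payoffs.

i) For four synchronous automata with a common step size, no algorithm can tell which of two strict Nash equilibria play converges to, even given the promise that it converges to one of them.

ii) For three automata, one much slower than the other two, no algorithm can tell whether play converges to the Nash equilibrium of a *dominance solvable* game. In the instances that establish this, the outcome survives all sufficiently small perturbations of the payoffs.

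It follows that, under the second timing, no finite system of polynomial inequalities in the payoffs predicts the outcome correctly in almost every game.

## 1 Introduction

A user of a shared network sees her own actions and payoffs and little else. Friedman and Shenker (1996) modeled such an agent as a *responsive learning automaton* (RLA). The automaton reinforces whatever it has just played, by a small step proportional to the payoff. It also keeps every probability above a floor, so that it never stops experimenting.

Their central question was what a group of these automata plays in the long run when the steps are small. The answer would be the solution concept for mechanism design in such systems. They offered two outer bounds: the serially undominated set for synchronous automata, and the larger serially unoverwhelmed set for automata that run at different speeds. They also observed that a slow automaton can become a Stackelberg leader, so that asynchronous play may miss the equilibrium of a dominance solvable game.

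This leaves two questions. (1) When several equilibria survive these bounds, which one is played? (2) In which dominance solvable games does asynchrony upset the equilibrium?

There is reason to expect finite answers. In the models of Kandori, Mailath and Rob (1993) and Young (1993), one also lets time go to infinity first and the noise go to zero second. The surviving states are then found by a finite computation with trees. Deterministic learning dynamics can simulate Turing machines (Andrade, Frongillo and Piliouras (2023)), but such a simulation follows one noiseless trajectory from a prepared initial state. An RLA makes errors forever, and its long-run frequencies are determined after arbitrarily many of them.

We show that both questions are nevertheless undecidable, for the automata exactly as Friedman and Shenker defined them. The proof has two ingredients.

First, the probabilities of strategies that are almost never played can store numbers. On a logarithmic scale they move at nearly constant speeds, and the first to become large determines what happens next. We use this to make two automata run a counter machine.

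Second, experimentation itself restarts the computation. When a slow player tries an inferior strategy, she holds it long enough to erase the memory of the faster ones. Among synchronous players, the rare switches of a pair playing a coordination game have the same effect. Errors therefore do not accumulate, and the output of the machine is played almost all of the time.

Section 2 recalls the automata and proves two estimates. Section 3 constructs the games and treats the synchronous and asynchronous cases. Section 4 draws the consequences for solution concepts, and Section 5 discusses earlier work and the limits of the results. The appendix verifies the simulation.

## 2 Learning Automata

An automaton $RLA_\alpha$ with $m$ strategies holds a probability vector $p$ that is *valid*, meaning that $p_j\ge\alpha/2$ for all $j$. It draws a strategy $i$ from $p$, receives a payoff $r\in[0,1]$, and updates by

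$$p_j\leftarrow\max\{\alpha/2,\ (1-\alpha r)p_j\}\quad(j\ne i).$$

Strategy $i$ receives the remaining probability.

Throughout, $\alpha$ is small and $L=\log(1/\alpha)$. The letter $C$ denotes constants that do not depend on $\alpha$, on time or on the initial state. We ignore the rounding of large numbers of steps to integers.

Let $E_t$ be expectation given the history before step $t$, and let $\Delta$ denote the change during that step. Let $\rho_j$ be the conditional mean payoff if $j$ is drawn, and put $\bar\rho=\sum_jp_j\rho_j$. The floor adds at most $\alpha^2/2$ to each strategy that is not drawn, at the expense of the one that is. Hence, if payoffs lie in $[0,\kappa]$ with $\kappa\le1$,

$$-\tfrac m2\alpha^2p_j\ \le\ E_t\Delta p_j-\alpha p_j(\rho_j-\bar\rho)\ \le\ \tfrac12\alpha^2,\tag{1}$$

$$|\Delta p_j|\le\kappa\alpha,\qquad E_t(\Delta p_j)^2\le\kappa^2\alpha^2p_j(1-p_j).\tag{2}$$

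### 2.1 Growth of good strategies

**Lemma 1** *In any environment the following hold.*

*(a) $\ |E_t\Delta\log p_j-\alpha(\rho_j-\bar\rho)|\le(m+1)\alpha^2/p_j$.*

*(b) For $K\ge1$,*
$$E_t\Delta\log(p_j+K\alpha)\ \ge\ \frac{\alpha p_j}{p_j+K\alpha}\Big(\rho_j-\bar\rho-\frac{1-p_j}{K}-m\alpha\Big).$$
*The increments in (a) and (b) have conditional second moment at most $8\alpha$.*

*(c) Suppose that $\rho_j-\bar\rho\ge\gamma(1-p_j)-e_t$ at every step $t$, where $\gamma\in(0,1]$ is constant and $e_t\ge0$. Then*
$$\sum_{t<T}E(1-p_j^t)\le C\Big(L/\alpha+\alpha T+\sum_{t<T}Ee_t\Big).$$

Proof: Put $u=\Delta p_j/(p_j+K\alpha)$, with $K=0$ for (a). Since $u\ge-1/2$, we have $u-u^2\le\log(1+u)\le u$ and $|\log(1+u)|\le2|u|$. Parts (a) and (b) now follow from (1) and (2).

For (c) take $K=2/\gamma$. Since $p_j/(p_j+K\alpha)\in[1/(1+2K),1]$, the drift in (b) is at least
$$\alpha\Big(\frac{\gamma(1-p_j)}{2+4K}-e_t-m\alpha\Big).$$
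Sum over $t$, and note that $\log(p_j+K\alpha)$ ranges over an interval of length $O(L)$. □

### 2.2 Persistence

The next lemma is a standard exponential drift bound. Compare Hajek (1982) and the appendix of Friedman and Shenker (1996).

**Lemma 2** *Fix $g,\eta,\kappa\in(0,1]$ and $D,D'\ge1$, and put $\theta=g/(2D)$. Let $Z^t\ge0$ be an adapted process with $Z^0\le\eta$, and let $\tau$ be the first time it exceeds $\eta$. Suppose that before $\tau$*
$$|\Delta Z|\le D\kappa\alpha,\qquad E_t\Delta Z\le-g\kappa\alpha Z+D'\alpha^2,\qquad E_t(\Delta Z)^2\le D\kappa^2\alpha^2Z.$$
*Then*

*(a) $\ P(\tau\le t)\le\big(e^{\theta Z^0/(\kappa\alpha)}+Ct\big)\,e^{-\theta\eta/(\kappa\alpha)}$;*

*(b) $\ P(Z^t>u,\ \tau>t)\le Ce^{-\theta u/(\kappa\alpha)}$ for $t\ge\alpha^{-2}$;*

*(c) $\ E[Z^t;\ \tau>t]\le(1-g\kappa\alpha)^tZ^0+C\alpha$.*

Proof: Let $V=e^{\theta Z/(\kappa\alpha)}$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we have before $\tau$
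$$E_tV^{t+1}\le V^t\big(1-\theta gZ^t/2+\theta D'\alpha/\kappa\big).$$
If $Z^t$ exceeds a suitable constant multiple of $\alpha$, the last factor is at most $1-\alpha/\kappa$. Otherwise $V^t\le C$. In both cases $E_tV^{t+1}\le(1-\alpha/\kappa)V^t+C\alpha$.

Optional stopping gives (a). Since $V^0\le e^{1/(\kappa\alpha)}$, iteration gives $E[V^t;\tau>t]\le C$ for $t\ge\alpha^{-2}$, and hence (b). Iterating the bound on $E_t\Delta Z$ gives (c). □

## 3 Convergence in Repeated Games

### 3.1 General Model

Games are finite and *normalized*, so all payoffs lie in $[0,1]$. An automaton with step size $\alpha$ holds each strategy for $1/\alpha$ units of time and updates on its average payoff over that period. We consider two timings.

- *Synchronous timing.* All players have step size $\alpha$ and update together.
- *Slow-leader timing.* One player, the leader, has step size $\beta=\alpha/N$. The others have step size $\alpha$ and update $N$ times in each of her periods. Here $N$ is any integer with $\alpha^{-3}\le N\le\alpha^{-a}$, where $a>3$ is an arbitrary fixed number.

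**Definition 1** *Let $s(t)$ be the profile played at time $t$. Play converges to $s$ if*
$$\inf\ \liminf_{T\to\infty}\frac1T\int_0^TP\big(s(t)=s\big)\,dt\ \longrightarrow\ 1\qquad\text{as }\alpha\to0.$$
*The infimum is over all valid initial vectors and, under slow-leader timing, all permitted $N$.*

**The machine.** A two-counter machine has finitely many states, including two halting states $H_0,H_1$, and two nonnegative integer counters. Each nonhalting state tests one counter and has two outgoing *transitions*, one for zero and one for positive. A transition adds $d_1,d_2\in\{-1,0,1\}$ to the counters, never making either negative, and enters a new state. By inserting idle states, we may assume that the graph of states has no cycle of length one or two. We add an initial transition $e_0$ that enters the starting state and changes nothing.

For every partial recursive function $\psi$ with values in $\{0,1\}$, some such machine, started with counters $(2^k,0)$, halts in $H_{\psi(k)}$ whenever $\psi(k)$ is defined (Minsky (1967), Chapter 14). Let $\psi(k)$ be the output of the $k$th program on input $k$, when this is $0$ or $1$. By diagonalization, $\psi$ has no total recursive extension with values in $\{0,1\}$. Fix the corresponding machine and put
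$$A_b=\{n:\ \text{the machine started with counters }(n,0)\text{ halts in }H_b\}.$$
Then $A_0$ and $A_1$ are *recursively inseparable*: no recursive set contains $A_0$ and is disjoint from $A_1$.

**The core game.** Two players, Row and Column, have the same strategies: $I$, $H_0$, $H_1$, and four strategies $B_e,P_e,X_e,Y_e$ for each transition $e$. There is also an *input* $\sigma\in\{0,1\}$, which will be the strategy of another player. Put
$$\delta=\frac1{100},\qquad\varepsilon=\frac1{320},\qquad\varphi(k)=\frac12-\frac{2^{-k}}{16},\qquad v(z)=\frac{z+\delta}{1+\delta}.$$

Column receives $1$ if she matches Row and $0$ otherwise. When $\sigma=0$, Row receives $\varepsilon$ for playing $I$ and $0$ for anything else. When $\sigma=1$, Row receives $R(i,j)$ for playing $i$ against $j$, where $R$ is defined as follows.

Against $H_b$, strategy $H_b$ pays $1$ and all others pay $0$. Every other column $j$ has a list of strategies, each with a *speed*. We set $R(j,j)=1/2$. We set $R(i,j)=1/2+\delta u$ if $i$ is listed with speed $u$. All remaining entries are $0$.

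To give the lists, we name some strategies attached to a nonhalting state $S$. Let $f_0$ and $f_1$ be its zero and positive transitions.

- The *x-cells* of $S$ are $X_{f_0}$ and $X_{f_1}$, together with $B_{f_0}$ if $S$ tests the first counter.
- The *y-cells* of $S$ are $Y_{f_0}$ and $Y_{f_1}$, together with $B_{f_0}$ if $S$ tests the second counter.
- The *marker* of $S$ is $B_{f_1}$.

If $e$ enters the nonhalting state $S$ and adds $d_1,d_2$, put $\lambda_k=2^{-d_k}$ and use the following lists. The cells and marker are those of $S$.

| Column | Listed with speed 1 | Other listed strategies and their speeds |
|---|---|---|
| $B_e$ | $P_e$ | $X_e$: $v(\frac38)$; $Y_e$: $v(\frac38+\delta)$; x-cells: $v(\frac12+\frac{\lambda_1}8+4\delta)$; y-cells: $v(\frac12+\frac{\lambda_2}8+4\delta)$; marker: $v(\frac{35}{64}+4\delta)$ |
| $P_e$ | $X_e$ | x-cells: $-\lambda_1$; $Y_e$, y-cells and marker: $0$ |
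| $X_e$ | $Y_e$ | y-cells: $-\lambda_2$; x-cells and marker: $0$ |
| $Y_e$ | $B_{f_0},B_{f_1}$ | $X_{f_0},X_{f_1},Y_{f_0},Y_{f_1}$: $0$ |

If $e$ enters $H_b$, each of its four columns lists only $H_b$, with speed $1$.

Finally, column $I$ lists $B_{e_0}$ with speed $1$, $X_{e_0}$ with speed $v(1+\delta-\varphi(n))$, and $Y_{e_0}$ with speed $v(1+\delta-\varphi(0))$. The number $n$ thus enters only through the entry $R(X_{e_0},I)$.

Let $p$ and $p'$ be the vectors of Row and Column, and put $x_i=(1-p_i)+(1-p'_i)$. The pair is *near $i$* if $x_i\le1/24000$. It is *at rest at $i$* if $x_i\le\alpha L^2$.

**Proposition 1** *There is an absolute constant $c>0$ with the following property. Fix $n\in A_b$ and $\kappa\in(0,1]$, and let $\nu>0$ be sufficiently small. Let Row and Column be $RLA_\alpha$'s whose payoffs lie in $[0,\kappa]$ and are within $\nu$ of $\kappa$ times the core payoffs. The following hold uniformly over deterministic input sequences.*

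*(Reset) If at most $\sqrt L/\alpha$ of the first $\alpha^{-2}$ inputs are $1$, then from any state the pair comes near $I$ within $\alpha^{-2}$ steps, with probability $1-o(1)$.*

*(Run) If at most $\sqrt L/\alpha$ of the first $\alpha^{-2}$ inputs are $0$, and the pair starts at rest at $I$, then it comes near $H_b$ within $\alpha^{-2}$ steps, with probability $1-o(1)$.*

*(Hold) Let $0\le W\le1/(2\kappa)$ and $\alpha^{-2}\le t\le e^{c/(\kappa\alpha)}$. Suppose that either*

- *the pair starts near $I$, and for all $\ell$ any $\ell$ consecutive inputs before $t$ include at most $\ell/10+W/\alpha$ ones; or*
- *the pair starts near $H_b$, and for all $\ell$ any $\ell$ consecutive inputs before $t$ include at least $\ell/160-W/\alpha$ ones.*

*Then at step $t$ the pair is at rest at that same strategy, with probability at least $1-Ce^{-cL^2}$.*

The proof is in the appendix. It remains to generate suitable inputs from within a game.

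### 3.2 Synchronous Automata

Add two *clock players* with strategies $\{0,1\}$. Both receive $1$ if both play $1$, both receive $h=1/40$ if both play $0$, and otherwise both receive $0$. The input is the strategy of the first clock player. Multiply the core payoffs by a fixed rational $\kappa>0$ with $\kappa\le\min\{1/402,\ c/200\}$.

Call this four-player game $\Gamma_n$. It has exactly three pure Nash equilibria, all strict. They are $(0,0,I,I)$ and
$$s^0=(1,1,H_0,H_0),\qquad s^1=(1,1,H_1,H_1).$$

**Theorem 1** *If $n\in A_b$, then under synchronous timing play in $\Gamma_n$ converges to $s^b$.*

Proof: The clock players are unaffected by Row and Column, and they always apply the same update. Once their vectors agree, they agree forever. By Claim 1 below this happens almost surely, so we may assume that both play $1$ with the same probability $q$. Call $q=1-\alpha/2$ the *top*.

**Claim 1** *From any state, the mean time to reach the top is at most $e^{4/\alpha}$, and the mean time to reach $q\le h/2$ is at most $e^{160/\alpha}$. From the top, the probability that $q$ falls below $7/8$ within $t\ge1$ steps is at most $Cte^{-5/\alpha}$.*

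Proof: Start from any two valid vectors, equal or not. After $k$ consecutive plays of $(1,1)$, each player puts probability at least $(1-\alpha/2)(1-e^{-\alpha(k+1/2)})$ on $1$. After $2L/\alpha$ such plays both are at the top. By convexity,
$$\sum_{k\ge0}-\log\big(1-e^{-\alpha(k+1/2)}\big)\le\frac1\alpha\int_0^\infty-\log(1-e^{-u})\,du=\frac{\pi^2}{6\alpha}.$$
So this run of plays has probability at least $\alpha^Ce^{-\pi^2/(3\alpha)}$, and repeated trials give the first bound. In the same way, $2L/(h\alpha)$ consecutive plays of $(0,0)$ have probability at least $\alpha^Ce^{-\pi^2/(3h\alpha)}$. This gives the second bound.

For the third, put $x=1-q$ and $V=e^{x/(h\alpha)}$. Suppose $\alpha\le x\le1/8$. With probability $x^2$, $V$ is multiplied by at most $e$. With probability at least $1/2$, it is multiplied by $e^{-x/h}\le1-x/2$. Otherwise it is unchanged. Hence $E_t\Delta V\le V(2x^2-x/4)\le0$. If $x<\alpha$, then $E_t\Delta V\le C$. Optional stopping finishes the proof, since $1/(8h)=5$. ◇

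Up to an error of $O(\alpha^2)$, the drift of $q$ is $\alpha q(1-q)\big(q-h(1-q)\big)$. Lemma 2, with $\kappa=1$ there, therefore applies to $Z=q$ with $\eta=3h/4$. It also applies to $Z=1-q$ with $\eta=1-3h/2$.

We first check that the clock players nearly always play $(1,1)$. Take any $t\ge e^{4.5/\alpha}$. By Claim 1, with probability $1-o(1)$ the clock visits the top during the preceding $e^{4.5/\alpha}$ steps, and $q\ge7/8$ from the first such visit until $t$. Lemma 2(c) then gives $E(1-q^t)=o(1)$.

To treat Row and Column, divide time after an initial stretch into *rounds*. A round starts with $q\le h/2$. It consists of a *gap*, which lasts until the top is reached, and then a *spell*, which lasts until $q\le h/2$ again.

Spell lengths are independent and identically distributed. By Claim 1, their mean $M$ is at least $e^{5/\alpha}/C$, while the mean length of a gap is $o(M)$. From any state, the mean time to reach $q\le h/2$ is at most $e^{4/\alpha}+M\le2M$. A spell length $\tau$ satisfies $\tau^2\le2\sum_{t<\tau}(\tau-t)$, so
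$$E\tau^2\le4M^2.\tag{3}$$

Count time from the start of a round, and let $t_1$ be the first time that $q\ge2h$. Call the round *regular* if all of the following hold.

1. We have $t_1\ge2\alpha^{-2}$, and the first $\alpha^{-2}$ inputs include at most $\sqrt L/\alpha$ ones.
2. The $\alpha^{-2}$ inputs after $t_1$ include at most $\sqrt L/\alpha$ zeros, and after $t_1$ the clock reaches the top before it returns to $q\le h/2$.
3. The round lasts at most $e^{200/\alpha}$ steps.
4. With $W=201$, the inputs before $t_1$ satisfy the first input condition in (Hold), and those from $t_1$ to the end of the round satisfy the second.

**Claim 2** *Given the past, a round is regular with probability $1-o(1)$.*

Proof: By Lemma 2(a), with probability $1-o(1)$ we have $q\le3h/4$ for the first $2\alpha^{-2}$ steps. By Lemma 2(c), the expected number of ones in these steps, before $q$ exceeds that level, is $O(1/\alpha)$. Markov's inequality gives condition 1.

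The same argument applies to $1-q$ after $t_1$. It bounds the number of zeros and keeps $q\ge3h/2$ for $2\alpha^{-2}$ steps. By Lemma 2(b), $1-q\le\alpha L^2$ at step $t_1+\alpha^{-2}$ with probability $1-o(1)$. In that case, with probability $1-o(1)$, the next $L/\alpha$ plays include no $(0,0)$ and at least $L/(2\alpha)$ copies of $(1,1)$. These bring the clock to the top, which proves condition 2.

Condition 3 follows from Claim 1 and Markov's inequality.

For condition 4, fix a starting time. While $q<2h$, the process $\exp\sum(\sigma^t-1/10)$ is a supermartingale. While $q>h/2$, so is $\exp\sum(1/160-\sigma^t)$. Each exceeds $e^{201/\alpha}$ with probability at most $e^{-201/\alpha}$. Take a union bound over $e^{200/\alpha}$ starting times. ◇

Now condition on the entire path of the clock. Row and Column then face a deterministic input sequence. In a regular round, (Reset) and (Hold) put the pair at rest at $I$ at time $t_1$ with probability $1-o(1)$, whatever its state when the round began. Then (Run) and (Hold) put it at rest at $H_b$ with probability $1-o(1)$ at each time $t\ge t_1+2\alpha^{-2}$ of the round.

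By (3), Claim 2 and the Cauchy–Schwarz inequality, spells of irregular rounds contribute $o(M)$ steps per round in expectation. So do gaps. Thus, given the past, a round contains in expectation $o(M)$ steps at which Row and Column do not play $(H_b,H_b)$.

By the elementary renewal theorem, the expected number of rounds begun by step $T$ is asymptotically at most $T/M$. The long-run frequency of such steps is therefore $o(1)$. □

### 3.3 Asynchronous Automata

Now take the core game with $\kappa=1$, and let a single leader choose the input. If she plays $1$, she receives $3/4$ when Row plays $H_1$ and $1/4$ otherwise. Playing $0$ adds $1/8$ to this payoff. Call this three-player game $\Gamma'_n$.

For the leader, $0$ strictly dominates $1$. Once $1$ is deleted, $I$ is strictly dominant for Row, and then for Column. So $\Gamma'_n$ and all nearby games are dominance solvable, with solution $(0,I,I)$.

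**Theorem 2** *For each $n\in A_b$ there is $\nu>0$ such that, in every normalized game within $\nu$ of $\Gamma'_n$, play under slow-leader timing converges to*
$$(0,I,I)\ \text{ if }b=0,\qquad(1,H_1,H_1)\ \text{ if }b=1.$$

Proof: The input is constant during a period of the leader, which has $N\le\alpha^{-a}$ steps. Apply Proposition 1 with $W=0$. Since $e^{-cL^2}=o(\beta)$, there is $\xi=o(1)$ such that the following hold at each step $t$ of a period with $2\alpha^{-2}\le t\le N$.

- (i) If the leader plays $0$, the pair is at rest at $I$ with probability at least $1-\xi$.
- (ii) If she plays $1$ and the pair began the period at rest at $I$, it is at rest at $H_b$ with probability at least $1-\xi$.
- (iii) If she plays $1$ and the pair began the period at rest at $H_b$, it is at rest at $H_b$ with probability at least $1-\xi\beta$.

Call a period *ready* if the pair begins it at rest at $H_b$, or if the leader has just played $0$ and the pair begins it at rest at $I$.

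**Claim 3** *The long-run expected fraction of periods that are not ready is at most $C\xi$.*

Proof: Let $z_k$ be the leader's probability of playing $0$ in period $k$. It never falls below $\beta/2$, and for the next $1/\beta$ periods it remains at least $z_k/4$. So the expected number of periods from $k$ up to and including her next play of $0$ is at most
$$\sum_{j\ge0}e^{-jz_k/4}+\frac2\beta\,e^{-z_k/(4\beta)}\ \le\ \frac C{z_k}.\tag{4}$$

Say that period $k$ *fails* if period $k+1$ is not ready, although period $k$ was ready or had input $0$. After the first play of $0$, every unready period lies between a failure and the next play of $0$, inclusive. We charge it to that failure. By (4), a failure in period $k$ has expected charge at most $C/z_{k+1}$. There are three kinds of failure.

- A failure of (i) in period $k$ has conditional probability at most $z_k\xi$, and then $z_{k+1}\ge z_k$.
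- A failure of (ii) in period $k$ requires a play of $0$ in period $k-1$. Given the history before that period, it has probability at most $z_{k-1}\xi$, and then $z_{k+1}\ge z_{k-1}/2$.
- A failure of (iii) has conditional probability at most $\xi\beta$, and $z_{k+1}\ge\beta/2$.

In each case the expected charge per period is at most $C\xi$. ◇

Since $N\ge\alpha^{-3}$, the first $2\alpha^{-2}$ steps are a vanishing fraction of a period. In a ready period, therefore, the leader's conditional mean payoff from $0$ is $3/8$. Her conditional mean payoff from $1$ is $1/4$ if $b=0$ and $3/4$ if $b=1$. Each of these values has error at most $\nu+o(1)$.

In both cases strategy $b$ is better by at least $1/10$. Apply Lemma 1(c) to the leader, with step size $\beta$, with $\gamma=1/10$, and with $e_t$ equal to $2$ in unready periods and $0$ otherwise. The long-run frequency with which she does not play $b$ is at most $C(\beta+\xi)$.

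In a ready period in which she plays $b$, statements (i)–(iii) show that the stated profile is played for an expected fraction $1-o(1)$ of the time. □

## 4 Solution Concepts

Both families of games are computable from $n$. Since $A_0$ and $A_1$ are recursively inseparable, we obtain the following.

**Corollary 1** *No algorithm that halts on all inputs correctly answers either of these questions on all games with rational payoffs in which play converges to a pure profile.*

*(a) Given a four-player game and a strict Nash equilibrium, does synchronous play converge to it?*

*(b) Given a dominance solvable three-player game, does play under slow-leader timing converge to its Nash equilibrium?*

The same holds for provability. If ZFC is consistent, then for some $n$ it neither proves nor refutes that play in $\Gamma'_n$ converges to the equilibrium. Indeed, for $n\in A_0\cup A_1$ it proves the correct answer, from Theorem 2 and the finite run of the machine. If it settled every $n$, a search through proofs would separate $A_0$ from $A_1$.

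Nor can one know in general how small a step size to use in a simulation.

**Corollary 2** *There is no computable choice of rational step sizes $\alpha(n)$ such that, whenever $n\in A_b$, synchronous automata with step size $\alpha(n)$ play $s^b$ in $\Gamma_n$ with long-run frequency at least $2/3$ from every initial state.*

Proof: Consider the statement that, from every valid initial state, the expected frequency of $s^b$ in the first $T$ steps exceeds $1/2$. It is a sentence in the first-order theory of the reals, which is decidable (Tarski (1951)). If it holds, the Markov property shows that the long-run frequency of $s^b$ is at least $1/2$.

Conversely, suppose it fails for every $T$. The state space is compact and the transition kernel is weakly continuous. A limit of occupation measures is then an invariant law that gives $s^b$ frequency at most $1/2$. By Fatou's lemma, some initial state gives it lower long-run frequency at most $1/2$.

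So, given $\alpha(n)$, a search over $T$ and $b$ finds the right $b$ for every $n\in A_0\cup A_1$. It remains to make the search halt on all $n$. By the recursion theorem, take a program $k$ that runs this search for $n=2^k$ and outputs $1-b$ if it finds $b$. If this program halted, then $2^k\in A_{1-b}$, which contradicts the correctness of the search. Hence the search need not halt, and we replace it by an approximation that always does.

From every state, a sufficiently long run of the profile $(0,0,I,I)$ brings all four automata to one and the same state. The length of this run and a positive lower bound on its probability are computable from $\alpha(n)$. By Doeblin's theorem, the long-run frequency of $s^0$ is then independent of the initial state and computable to within $1/10$, for every $n$. Comparing this approximation with $1/2$ separates $A_0$ from $A_1$, a contradiction. □

The familiar solution concepts, including Nash and Stackelberg equilibrium and the serially undominated and unoverwhelmed sets, are *semialgebraic*. That is, the set of games in which they admit a given profile is a finite Boolean combination of polynomial inequalities in the payoffs. No such concept can be exact, even after degenerate games are discarded.

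**Corollary 3** *Among normalized games with the strategy sets of $\Gamma'_n$, let $\mathcal G$ be the set in which play under slow-leader timing converges to $(0,I,I)$. No semialgebraic set agrees with $\mathcal G$ almost everywhere.*

Proof: A semialgebraic set meets every line in at most $J$ intervals, where $J$ depends only on the number and degrees of its defining polynomials.

The games $\Gamma'_n$ lie on a line, in the order of $n$. Both $A_0$ and $A_1$ are infinite, since they are inseparable. Choose $n_1<\dots<n_{2J+1}$ alternately in $A_0$ and $A_1$, starting in $A_0$. Theorem 2 gives disjoint neighborhoods of these games that lie alternately inside and outside $\mathcal G$.

A family of parallel lines of positive measure passes through all these neighborhoods. By Fubini's theorem, any set that agrees with $\mathcal G$ almost everywhere has more than $J$ components on one of these lines. □

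## 5 Discussion

The closest earlier result is that of Andrade, Frongillo and Piliouras (2023). They show that the replicator dynamic in matrix games is Turing complete, so that reachability from a given initial state is undecidable. That dynamic approximates reinforcement learning over bounded horizons (Börgers and Sarin (1997)). The approximation does not determine the frequencies in Definition 1, where time goes to infinity first. Our theorems concern the stochastic process itself and hold from every initial state.

Braverman, Grigo and Rojas (2012) show that a fixed amount of noise tends to make invariant measures computable. The proof of Corollary 2 gives an instance of this, so the difficulty lies entirely in the limit of small steps. An analogous phenomenon is known for zero-temperature limits of infinite lattice systems (Gayral, Sablik and Taati (2023)).

Several of our tools are borrowed. The simulation of machines by piecewise linear motion goes back to Moore (1990) and Asarin, Maler and Pnueli (1995). Storing a counter $k$ as a multiple of $2^{-k}$ is standard for hybrid automata (Henzinger et al. (1998)). Letting the first quantity to reach zero select the next instruction also appears in the recreational programming language known as the Waterfall Model. The link between replicator motion near the boundary and best-reply paths is familiar from Gaunersdorfer and Hofbauer (1995). Our contribution is to realize such a computation with the automata themselves, and to make their own experiments turn its output into the long-run outcome.

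Our results are compatible with outer bounds such as iterated dominance, which Nisan and Zerah (2026) establish for a broad class of learners. They are also compatible with sufficient conditions for stability, such as those that Abbadi, Laraki and Mertikopoulos (2026) give for regularized learning. They show that, for RLAs, no computable refinement of such conditions is exact.

The results have the following limits.

- Definition 1 imposes no rates, and so it is weaker than Friedman and Shenker's $\alpha$-convergence.
- The timing is part of the question. We do not treat the set of outcomes attainable under *some* timing.
- Robustness to payoff perturbations is proved only in Theorem 2, with a radius that depends on $n$. The proof of Theorem 1 uses the exact independence of the clock from the other players.
- We do not know whether long-run play is decidable in two-player games.

## A Proof of Proposition 1

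We take $\nu\le\kappa/10^4$ throughout. The first two claims prove (Reset) and (Hold). The last three prove (Run).

**Claim 4** *(Reset) holds.*

Proof: When the input is $0$, strategy $I$ pays Row at least $\kappa\varepsilon/2$ more than any other. Apply Lemma 1(c) with $e_t=2\sigma^t$ and $T=\alpha^{-2}$. This gives $\sum_{t<T}E(1-p_I^t)\le CL/\alpha$.

For Column, the mean advantage of $I$ over any other strategy is at least $\kappa/2-2(1-p_I)$. Apply Lemma 1(c) again, with $e_t=2(1-p_I^t)$. Together the two bounds give $\sum_{t<T}Ex_I^t\le CL/\alpha$. So the probability that the pair is never near $I$ during these steps is $O(L\alpha)$. ◇

**Claim 5** *(Hold) holds.*

Proof: Let $i$ be $I$ or $H_b$, and write $x=x_i$. At input $\sigma$, against an opponent who plays $i$, strategy $i$ pays each player at least $\kappa g(\sigma)$ more than any other. Here
$$g(\sigma)=\begin{cases}\varepsilon-(\varepsilon+\delta)\sigma-2\cdot10^{-4}&\text{if }i=I,\\ \sigma-\varepsilon-2\cdot10^{-4}&\text{if }i=H_b.\end{cases}$$
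Against the opponent's actual mixture, the advantage is at least $\kappa(g(\sigma)-2x)$. By (1) and (2),
$$E_t\Delta x\le-\kappa\alpha x\big(g(\sigma^t)-3x\big)+m\alpha^2,\qquad|\Delta x|\le2\kappa\alpha,\qquad E_t(\Delta x)^2\le2\kappa^2\alpha^2x.$$

The drift can be positive at individual steps, so we reweight $x$. Put $g_0=1/1000$ and
$$Q_t=\max_{s\le t}\sum_{u=s}^{t-1}\big(g_0-g(\sigma^u)\big),\qquad\mu_t=e^{-\kappa\alpha Q_t},\qquad Z^t=\mu_tx^t.$$
Either condition on the inputs gives $0\le Q_t\le W/\alpha$, so $1/2\le\mu_t\le1$. Moreover $\Delta Q\ge g_0-g(\sigma^t)$ and $|\Delta Q|\le2$.

Let $\eta=g_0/12$. While $Z\le\eta$ we have $3x\le g_0/2$, and hence
$$E_tZ^{t+1}\le e^{-\kappa\alpha(g_0-3x)}Z^t+m\alpha^2\le(1-\kappa\alpha g_0/4)Z^t+m\alpha^2.$$
Also $|\Delta Z|\le4\kappa\alpha$ and $E_t(\Delta Z)^2\le24\kappa^2\alpha^2Z$.

Lemma 2 now applies with $D=24$ and an absolute constant $\theta$. Since the pair starts near $i$, we have $Z^0\le\eta/2$. Part (a), and part (b) with $u=\alpha L^2/2$, prove the claim with $c=\theta\eta/2$. ◇

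For (Run), measure time in units of $L/(\kappa\alpha)$ steps, and call $y_j=(\log p_j)/L$ the *score* of $j$. We first describe the possible limits of the scores.

Let $U(j,k)$ be a player's unscaled core payoff from $j$ against $k$ at input $1$. An *ideal path* assigns to both players Lipschitz scores in $[-1,0]$, with each player's largest score equal to $0$. If only one of a player's strategies has score $0$, it is her *favorite*. We require that all scores other than those of $I$ start at $-1$, and that two rules hold.

- **(P1)** On any interval on which the opponent has favorite $k$ and $y_i,y_j>-1$, the difference $y_i-y_j$ changes at rate $U(i,k)-U(j,k)$.
- **(P2)** On any interval on which the player has favorite $i$ and the opponent has favorite $k$, every $j$ with $U(j,k)>U(i,k)$ has a strictly increasing score.

While the favorites $i$ and $k$ persist, these rules force
$$y_j(t)=\max\big\{-1,\ y_j(t_0)+(t-t_0)\big(U(j,k)-U(i,k)\big)\big\}.\tag{5}$$
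If a single rising score reaches $0$ while the opponent has a favorite, then by (P1) its strategy becomes the new favorite. All ties below are of this kind, so the rules determine the path.

*Phase $j$* is an interval during which Column's favorite is $j$. For Row's strategies write $w_i=\delta-y_i$. A strategy with score $-1$ has $w_i=1+\delta$.

**Claim 6** *Suppose that phase $j$, with $j\ne H_0,H_1$, begins with Row's favorite also equal to $j$. Suppose that among the strategies listed with speed $1$, strategy $i$ has strictly the smallest $w$, and that $w_i\ge1/16$. For each strategy $k$ listed with speed $u<1$, put*
$$w_k^+=w_k-uw_i+\delta,\tag{6}$$
*and suppose that $2\delta<w_k^+<1$.*

*Then phase $j$ is followed by phase $i$, which begins with Row's favorite equal to $i$. At that time each such $k$ has $w=w_k^+$, and every strategy of Row that is unlisted and different from $j$ has score $-1$.*

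Proof: By (5), a strategy with speed $u$ moves at rate $\delta u$, and unlisted strategies other than $j$ fall at rate $1/2$. So $i$ reaches $0$ after time $(w_i-\delta)/\delta>5$. By then Row's unlisted strategies other than $j$ are at $-1$, and so are all of Column's strategies other than $j$.

Now $i$ becomes Row's favorite. Column's score for $i$ rises from $-1$ at rate $1$, so phase $j$ lasts exactly one more unit of time. During that unit, a strategy with speed $u$ moves at rate $\delta(u-1)$. Its total change of score is $uw_i-\delta$, which is (6).

It remains to check that no other listed score reaches $0$, and that none of the scores in (6) is stopped at $-1$. Another strategy with speed $1$ stays behind $i$. A strategy with $u<0$ falls throughout. One with $0\le u<1$ has score at most $2\delta-w_k^+<0$. Finally, each trajectory in (6) is concave and ends above $-1$. ◇

**Claim 7** *There is a time $T_*$ at which, on every ideal path, both players have score $-1$ for every strategy other than $H_b$.*

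Proof: We show by induction that when the machine takes transition $e$ with counters $(n_1,n_2)$, a phase $B_e$ begins with
$$w(X_e)=\varphi(n_1),\qquad w(Y_e)=\varphi(n_2).\tag{7}$$

If the strategy $i$ in Claim 6 starts at score $-1$, then by (6) a strategy with speed $v(z)$ has its $w$ reduced by exactly $z$. Phase $I$ therefore establishes (7) for $e_0$ and counters $(n,0)$.

Suppose (7) holds and $e$ enters a nonhalting state $S$, with new counters $(n_1',n_2')$. By Claim 6, the only scores of Row above $-1$ belong to the preceding favorite and the strategies listed in its column. There are no cycles of length one or two, so these do not include $P_e$ or the cells and marker of $S$.

Note that $\varphi(k)-3/8\in[1/16,1/8)$ and that
$$\varphi(n_k')=\tfrac12-\tfrac{\lambda_k}8+\lambda_k\big(\varphi(n_k)-\tfrac38\big).$$
Three applications of Claim 6 give the following values of $w$. They satisfy its hypotheses at each stage.

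| After phase | $X_e$ | $Y_e$ | x-cells | y-cells | marker |
|---|---|---|---|---|---|
| $B_e$ | $\varphi(n_1)-\frac38$ | $\varphi(n_2)-\frac38-\delta$ | $\frac12-\frac{\lambda_1}8-3\delta$ | $\frac12-\frac{\lambda_2}8-3\delta$ | $\frac{29}{64}-3\delta$ |
| $P_e$ | favorite | $\varphi(n_2)-\frac38$ | $\varphi(n_1')-2\delta$ | $\frac12-\frac{\lambda_2}8-2\delta$ | $\frac{29}{64}-2\delta$ |
| $X_e$ | | favorite | $\varphi(n_1')-\delta$ | $\varphi(n_2')-\delta$ | $\frac{29}{64}-\delta$ |

In phase $Y_e$, the cell $B_{f_0}$ races the marker $B_{f_1}$. We have $\varphi(0)=28/64$ and $\varphi(k)\ge30/64$ for $k\ge1$. So $B_{f_0}$ wins exactly when the tested counter is zero, and the winner is $B_f$ for the transition $f$ that the machine takes. This phase adds $\delta$ to $w(X_f)$ and $w(Y_f)$, which restores (7).

Since $n\in A_b$, some transition $e$ eventually enters $H_b$. Phase $B_e$ is then followed by phase $H_b$. In that phase all other scores fall to $-1$ within one unit of time. ◇

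**Claim 8** *(Run) holds.*

Proof: Let $\gamma$ be the smallest positive difference between two values of $U$ for the same player, and put $K=2/(\kappa\gamma)$. For both players and all $j$, decompose $\log p_j$ and $\log(p_j+K\alpha)$ into accumulated conditional drift plus a martingale. Let $\mathcal E$ be the event that all these martingales stay within $L^{2/3}$ of zero up to time $T_*$. By Lemma 1 their variances are $O(L)$, so Doob's inequality gives $P(\mathcal E)\ge1-CL^{-1/3}$.

We show that if $\nu$ and $\alpha$ are small enough, then on $\mathcal E$ the pair is near $H_b$ at time $T_*$. Suppose not. Then there is a sequence of games, admissible inputs and sample paths in $\mathcal E$, with $\nu\to0$ and $\alpha\to0$, along which this fails.

By Lemma 1(a), the drift of $\log p_j$ is $O(\alpha)$ per step. The scores are therefore within $o(1)$ of uniformly Lipschitz functions, and a subsequence converges uniformly. The limit has the range and initial values required of an ideal path. Steps with input $0$ contribute only $O(\sqrt L)=o(L)$ to the accumulated drifts, so they do not affect the limit.

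Consider a compact interval on which the hypotheses of (P1) hold in the limit. There the opponent plays $k$ with probability $1-o(1)$, and $\alpha/p_i$ and $\alpha/p_j$ tend to zero. By Lemma 1(a), the drift of $\log p_i-\log p_j$ is $\kappa\alpha\big(U(i,k)-U(j,k)+o(1)\big)$. This proves (P1).

Under the hypotheses of (P2), we have $\rho_j-\bar\rho\ge\kappa\gamma-o(1)$. By Lemma 1(b), the drift of $\log(p_j+K\alpha)$ is then at least a positive constant times $\alpha$, even at the floor. This quantity differs from $\log p_j$ by at most $\log(1+2K)$. This proves (P2).

The limit is thus an ideal path. By Claim 7, $x_{H_b}\to0$ at time $T_*$ along the subsequence, a contradiction. Finally, time $T_*$ corresponds to $T_*L/(\kappa\alpha)$ steps, which is less than $\alpha^{-2}$ for small $\alpha$. ◇

This completes the proof of Proposition 1. □
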